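# Causal effects without beneficiaries: an optimal quantum bound for binary treatments and a principle implying Tsirelson's bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a treatment work on average if the data certify that it helps nobody? In the instrumental scenario with a binary treatment, the observed statistics bound the fraction of a classical population that the treatment moves from a given bad outcome to a given good one. The sum $\eta$ of these bounds caps the average causal effect. We determine what remains of this cap when the common cause is not classical. A positive effect $\Delta$ requires $\eta\ge\Delta^2/(1+\Delta)$ in quantum theory, and $\eta\ge\Delta^2(1+\Delta)/4$ for almost-quantum correlations. Both bounds hold for any finite numbers of instrument values and outcomes, and both are optimal when these numbers are unrestricted. In contrast, copies of any two-input, two-output non-signaling box that violates macroscopic locality, and of some that satisfy it, give $\Delta\to1$ with $\eta\to0$. The qualitative requirement that the effect vanish together with $\eta$ therefore recovers Tsirelson's bound and the exact set of quantum correlators in the simplest Bell scenario. Its sharp form also separates quantum from almost-quantum correlations.

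---

*Introduction—* An average is made of individual cases. If a drug raises the recovery rate by ten percentage points, then at least one patient in ten recovers with it and would not have recovered without it. Much of causal inference rests on this reasoning: one limits how common each type of individual response can be, and then adds up the types [1]. With an instrumental variable, such limits can be read from observational data [2].

A quantum common cause does not assign outcomes to treatments that were never given, and classical bounds on the average causal effect (ACE) can then fail. An early example is due to Janzing and Beth [3]. Gachechiladze, Miklin and Chaves [4] showed that every pure entangled state produces such a failure, and they gave an analytical quantum bound for binary variables. The phenomenon has since been observed [5] and studied for larger instruments [6,7]. Reference [4] ends by asking whether some principle about causal influence could explain the limits of quantum correlations.

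Principles of other kinds are known. Macroscopic locality [8] yields the quantum correlators of the Clauser–Horne–Shimony–Holt (CHSH) scenario. A generalized form of information causality [9] was recently shown to be strictly stronger in that scenario [10,11], and information causality is reported to exclude some almost-quantum correlations [12]. A relation between uncertainty and disturbance generates the whole quantum set of the CHSH scenario after taking convex mixtures [13]. There are also qualitative requirements on communication [14]. None of these concerns the effect of an intervention.

Here we ask how large the ACE can be when the data, read classically, say that almost nobody benefits from a binary treatment. We find the exact answer for quantum and for almost-quantum [15] common causes, with instruments and outcomes of unrestricted finite size. To our knowledge, no optimal quantum bound on the ACE was known in this generality. In both theories, the effect vanishes together with the certified fraction of beneficiaries. We then show that any violation of Tsirelson's bound, however small, allows that fraction to tend to zero while the effect tends to one. This gives a principle of the kind asked for in Ref. [4].

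*Counting beneficiaries in the instrumental scenario—* An instrument $X$ influences a treatment $A\in\{0,1\}$, which influences an outcome $B$. The variables $X$ and $B$ take finitely many values. With a classical common cause of $A$ and $B$,

$$p(a,b|x)=\sum_\lambda p(\lambda)p(a|x,\lambda)p(b|a,\lambda),\qquad p(b|do(a))=\sum_\lambda p(\lambda)p(b|a,\lambda).\tag{1}$$

Fix a set $S$ of outcomes, called successes, and call the others failures. For instance, $B$ may be a medical record and $S$ the set of records showing recovery. We study the signed effect

$$\Delta=\mathrm{ACE}_{A\to B}=\sum_{b\in S}\big[p(b|do(1))-p(b|do(0))\big].\tag{2}$$

Negative effects are covered by exchanging successes and failures.

In Eq. (1), we may assume that $\lambda$ fixes the outcome $B_0$ without treatment and the outcome $B_1$ with it. An individual with $(B_0,B_1)=(b,b')$ appears in the data as $(0,b)$ or as $(1,b')$, whatever the value of $x$. The fraction of such individuals is therefore at most

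$$u(b,b')=\min_x\big[p(0,b|x)+p(1,b'|x)\big].$$

This is a standard classical bound [16,17]. Adding over all the ways of turning a failure into a success gives the observable quantity

$$\eta=\sum_{b\notin S}\ \sum_{b'\in S}u(b,b').\tag{3}$$

Classically, at most a fraction $\eta$ of the population benefits from the treatment, so

$$\eta\ge\Delta.\tag{4}$$

For binary $B$, Eq. (4) holds in every non-signaling theory. The theories differ once there are several types to add up.

*Counting beneficiaries with a quantum common source—* Let Alice, who produces $A$, and Bob, who produces $B$, share a state $\rho_{AB}$. As in Ref. [4],

$$p(a,b|x)=\operatorname{tr}[(M^x_a\otimes N^a_b)\rho_{AB}],\qquad p(b|do(a))=\operatorname{tr}[N^a_b\rho_B].$$

The pair $(B_0,B_1)$ is no longer defined, but $\Delta$ and $\eta$ are. Our first result, proven in Appendix A, gives the exact relation between them.

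**Result 1.** *For a binary treatment and any quantum common cause with $\Delta\ge0$,*

$$\eta\ \ge\ \frac{\Delta^2}{1+\Delta},\qquad\text{that is,}\qquad\Delta\le\frac{\eta+\sqrt{\eta^2+4\eta}}{2}.\tag{5}$$

*For every $0<\Delta<1$, equality is approached by quantum models with growing numbers of instrument values and outcomes, whose observed correlations $p(a,b|x)$ admit a classical decomposition. If the shared state is maximally entangled, of any finite dimension, then $\Delta\le2\eta$.*

The optimal models pass every instrumental inequality, and yet their effect is about $\sqrt\eta$ when $\eta$ is small. Reference [4] found that partially entangled qubits violate a classical causal bound slightly more than maximally entangled ones. Here the advantage is an unbounded factor, and it holds against maximally entangled states of every dimension. The optimal states have one large Schmidt coefficient and many equal small ones, a form that Junge and Palazuelos used for large Bell violations [18].

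Behind Eq. (5) is a statement about state discrimination. Each outcome of Bob prepares an unnormalized state of Alice's system, and $u(b,b')$ is her error in telling two of these states apart. We bound the overlap of two mixtures by the square root of the sum of the pairwise errors, with no dependence on the number of components. Related reductions to pairs of states were studied in Ref. [19].

*Counting beneficiaries in post-quantum theories—* Any non-signaling behaviour defines an instrumental experiment through [4,20]

$$p(a,b|x)=p_{\rm Bell}(a,b|x,a),\qquad p(b|do(a))=\sum_{a'}p_{\rm Bell}(a',b|x,a).\tag{6}$$

The behaviour is *almost quantum* [15] if there are a unit vector $\psi$ and projective measurements $\{M^x_a\}$ and $\{N^y_b\}$ on one Hilbert space such that

$$M^x_aN^y_b\psi=N^y_bM^x_a\psi,\qquad p_{\rm Bell}(a,b|x,y)=\langle\psi,M^x_aN^y_b\psi\rangle.\tag{7}$$

For this set the problem can again be solved exactly (Appendix B).

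**Result 2.** *For a binary treatment and any almost-quantum behaviour with $\Delta\ge0$,*

$$\eta\ \ge\ \frac{\Delta^2(1+\Delta)}{4}.\tag{8}$$

*Every point of this curve with $0<\Delta<1$ is approached by almost-quantum behaviours with growing numbers of instrument values and outcomes. In particular, almost-quantum correlations violate Eq. (5).*

For small $\eta$, they allow twice the quantum effect. Still, Eqs. (4), (5) and (8) share a feature that can be stated without any particular formula.

**Principle (no benefit without beneficiaries).** *For every $\epsilon>0$ there is a $\delta>0$ such that every instrumental experiment with a binary treatment and $\eta\le\delta$ has $\Delta\le\epsilon$.*

The number $\delta$ may not depend on the sizes of $X$ and $B$. As usual, we assume that a theory containing a box also allows independent copies of it, shared randomness and local classical processing. Like local orthogonality [21], the principle passes from pairwise exclusion to joint exclusion. Here, however, the exclusions are approximate and are certified by the data.

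Consider a non-signaling box $p_{\rm box}(\alpha,\beta|\xi,y)$ with inputs $\xi,y\in\{0,1\}$ and outputs $\alpha,\beta=\pm1$. If one of its marginals is deterministic, the box is local. Otherwise, let $D_{\xi y}$ be the Pearson correlation coefficient of the two outputs. The box is macroscopically local exactly when [8,22]

$$|D_{00}D_{01}-D_{10}D_{11}|\le\sum_{\xi=0,1}\sqrt{(1-D_{\xi0}^2)(1-D_{\xi1}^2)}.\tag{9}$$

For uniform marginals, this is the Tsirelson–Landau–Masanes criterion, which is necessary and sufficient for a quantum realization [23].

**Result 3.** *Suppose that a non-signaling box with binary inputs and outputs satisfies one of the following:*

*(i) it violates Eq. (9);*

*(ii) it is nonlocal, and one output of one party, for one input, determines the other party's output for both inputs.*

*Then copies of the box and shared randomness give a sequence of instrumental experiments with a binary treatment and a single success outcome in which $\Delta\to1$ and $\eta\to0$. Their observed correlations admit a classical decomposition.*

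The proof is in Appendix C. In these experiments, a classical analyst finds a consistent model and concludes that almost nobody can be cured, while an intervention cures almost everybody.

For boxes with uniform marginals, Results 1 and 3 give a dichotomy. Either the box is quantum, and everything built from it obeys Eq. (5), or it violates the principle maximally. Any box can be given uniform marginals, without changing its correlators $\langle\alpha\beta\rangle_{\xi y}$, by multiplying both outputs by a shared random sign. Hence the correlators allowed by the principle in the CHSH scenario are exactly the quantum ones. In particular, the CHSH value cannot exceed $2\sqrt2$.

Case (ii) covers the six-dimensional quantum voids of Ref. [24], and it makes the principle strictly stronger than macroscopic locality in this scenario. For an example, let

$$p_{\rm box}(\alpha,\beta|\xi,0)=\tfrac14+\tfrac18(-1)^\xi\alpha\beta,$$

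and for $y=1$ give $(\alpha,\beta)=(+,+),(+,-),(-,+),(-,-)$ the probabilities $\frac13,\frac16,0,\frac12$ for both $\xi$. This box has CHSH value $7/3$ and falls under case (ii). It satisfies Eq. (9), which reads $1/\sqrt2\le\sqrt{3/2}$.

The following table collects the bounds.

| Common cause | Constraint on $\eta$ | Upper limit on $\Delta$ for $\eta\le1\%$ |
|---|---|---|
| Classical | $\eta\ge\Delta$ | $1\%$ |
| Maximally entangled | $\eta\ge\Delta/2$ | $2\%$ |
| Quantum | $\eta\ge\Delta^2/(1+\Delta)$ | $\approx10.5\%$ |
| Almost quantum | $\eta\ge\Delta^2(1+\Delta)/4$ | $\approx18.4\%$ |
| Copies of any box beyond Tsirelson's bound | $\eta\to0$ with $\Delta\to1$ | $100\%$ |

*Discussion—* Quantum theory does not allow a population to be divided into response types. For binary treatments it nevertheless preserves a basic consequence of that division: if the bounds on all types of beneficiary add up to a negligible amount, the average benefit is negligible. We have found the optimal form of this statement and shown that it fails completely beyond Tsirelson's bound. The principle contains no entropy and no numerical constant, so the value $2\sqrt2$ does not come from a choice of units or of information measure.

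The qualitative principle does not single out quantum theory, since almost-quantum correlations satisfy it. We also do not know whether it implies information causality or follows from it. The sharp bound in Eq. (5) does exclude some almost-quantum behaviours, although our examples need large alphabets. Does Eq. (5), imposed on all experiments built from a box, determine the full quantum set of the CHSH scenario, marginals included? It would also be useful to know the optimal bounds for small alphabets, where an experiment is feasible.

## Appendix

Sections A, B and C contain the proofs of Results 1, 2 and 3.

**Notations.** Failures are denoted by $f_i$ and successes by $s_j$. We write $u_{ij}=u(f_i,s_j)$, and $x(i,j)$ is a value of the instrument attaining this minimum. The Hilbert–Schmidt norm is $\|\cdot\|_2$. Equation (2) can be written as

$$1+\Delta=\sum_ip(f_i|do(0))+\sum_jp(s_j|do(1)).\tag{10}$$

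### A. Proof of Result 1

We start with a sufficient condition for classical data, which is used again in Section C.

**Lemma 1.** *Suppose that only failures occur with $a=0$, and that only one failure outcome occurs with $a=1$. Write $p(0,f_k|x)=\mu_k(1-t_{kx})$, where $\mu$ is a probability distribution, and put $\sigma_x=\sum_lp(1,s_l|x)$. Let $\gamma_l\ge\max_xp(1,s_l|x)$ be positive numbers with $\gamma=\sum_l\gamma_l<1$. If*

$$\sigma_x\le t_{kx}\le1-\gamma+\sigma_x\qquad\text{for all }k,x,$$

*then $p(a,b|x)$ has the form in Eq. (1).*

*Proof.* Let $B_0=f_k$ with probability $\mu_k$. Independently, let $B_1=s_l$ with probability $\gamma_l$, and let $B_1$ be the failure outcome otherwise. If $B_1=s_l$, the treatment is taken with probability $p(1,s_l|x)/\gamma_l$. If $B_1$ is the failure and $B_0=f_k$, it is taken with probability $(t_{kx}-\sigma_x)/(1-\gamma)$. This reproduces all $p(1,s_l|x)$ and $p(0,f_k|x)$. The one remaining probability is fixed by normalization. ∎

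*Proof of Result 1.* **Part 1.** We first prove Eq. (5). Define positive operators on Alice's system by

$$G_i=\operatorname{tr}_B[(\mathbb 1\otimes N^0_{f_i})\rho_{AB}],\qquad H_j=\operatorname{tr}_B[(\mathbb 1\otimes N^1_{s_j})\rho_{AB}].$$

Put $G=\sum_iG_i$ and $H=\sum_jH_j$. Then $G,H\le\rho_A$, and $\operatorname{tr}G+\operatorname{tr}H=1+\Delta$ by Eq. (10). Let $M_{ij}=M_0^{x(i,j)}$. Since $0\le M_{ij}\le\mathbb 1$,

$$\|\sqrt{G_i}M_{ij}\|_2^2+\|(\mathbb 1-M_{ij})\sqrt{H_j}\|_2^2\le\operatorname{tr}[G_iM_{ij}]+\operatorname{tr}[H_j(\mathbb 1-M_{ij})]=u_{ij}.\tag{11}$$

The square root is operator monotone, so $\sqrt G,\sqrt H\le\sqrt{\rho_A}$. Expanding $\operatorname{tr}[(\sqrt{\rho_A}-\sqrt G)(\sqrt{\rho_A}-\sqrt H)]\ge0$ gives

$$\operatorname{tr}[\sqrt G\sqrt H]\ge\operatorname{tr}[\sqrt{\rho_A}\sqrt G]+\operatorname{tr}[\sqrt{\rho_A}\sqrt H]-1\ge\operatorname{tr}G+\operatorname{tr}H-1=\Delta.\tag{12}$$

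For an upper bound, let $K_i$ be the contraction that vanishes on $\ker G$ and satisfies $K_i\sqrt G=\sqrt{G_i}$. In finite dimension, $K_i=\sqrt{G_i}\,G^{-1/2}$. Define $L_j$ in the same way by $L_j\sqrt H=\sqrt{H_j}$. The sums $\sum_iK_i^\dagger K_i$ and $\sum_jL_j^\dagger L_j$ are the support projectors of $G$ and $H$. Hence $\sqrt G=\sum_iK_i^\dagger\sqrt{G_i}$ and $\sqrt H=\sum_j\sqrt{H_j}L_j$. Inserting $M_{ij}+(\mathbb 1-M_{ij})$ in each term, we get

$$\operatorname{tr}[\sqrt G\sqrt H]=\sum_{i,j}\Big(\operatorname{tr}\big[\sqrt{G_i}M_{ij}\cdot\sqrt{H_j}L_jK_i^\dagger\big]+\operatorname{tr}\big[(\mathbb 1-M_{ij})\sqrt{H_j}\cdot L_jK_i^\dagger\sqrt{G_i}\big]\Big).$$

The second factors satisfy

$$\sum_i\|\sqrt{H_j}L_jK_i^\dagger\|_2^2\le\|\sqrt{H_j}L_j\|_2^2\le\operatorname{tr}H_j,\qquad\sum_j\|L_jK_i^\dagger\sqrt{G_i}\|_2^2\le\|K_i^\dagger\sqrt{G_i}\|_2^2\le\operatorname{tr}G_i.$$

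Applying the Cauchy–Schwarz inequality to the whole sum and using Eq. (11), we find

$$\big(\operatorname{tr}[\sqrt G\sqrt H]\big)^2\le\eta\,(\operatorname{tr}G+\operatorname{tr}H)=\eta(1+\Delta).$$

Together with Eq. (12), this is Eq. (5).

**Part 2.** For a maximally entangled state, $\rho_A=\mathbb 1/d$. Expanding $\operatorname{tr}[(\rho_A-G)(\rho_A-H)]\ge0$ gives $\Delta\le d\sum_{i,j}\operatorname{tr}[G_iH_j]$. Since $G_i,H_j\le\mathbb 1/d$, the triangle inequality and Eq. (11) give

$$\sqrt{\operatorname{tr}[G_iH_j]}=\|\sqrt{G_i}\sqrt{H_j}\|_2\le\frac{\|\sqrt{G_i}M_{ij}\|_2+\|(\mathbb 1-M_{ij})\sqrt{H_j}\|_2}{\sqrt d}\le\sqrt{\frac{2u_{ij}}{d}}.$$

Thus $\Delta\le2\eta$.

**Part 3.** We now show that Eq. (5) is optimal. Fix $0<\Delta<1$. Put $r_0=1-\Delta$ and $r_1=\dots=r_d=r=\Delta/d$, and take the state $\sum_{l=0}^d\sqrt{r_l}\,|l,l\rangle$.

For $a=1$, Bob measures in the computational basis. He outputs $s_l$ on result $l\ge1$, and $f_0$ on result $0$. For $a=0$, he measures in the Fourier basis and outputs one of $f_0,\dots,f_d$. The effect equals $\Delta$, and

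$$H_j=r|j\rangle\langle j|,\qquad G_i=\frac{|\phi_i\rangle\langle\phi_i|}{d+1},\qquad|\phi_i\rangle=\sum_{l=0}^d\sqrt{r_l}\,\omega^{il}|l\rangle,$$

where $\omega$ is a primitive $(d+1)$-th root of unity.

The instrument takes the values $x=(i,j)$ with $0\le i\le d$ and $1\le j\le d$. Let $|\chi\rangle$ be $|\phi_i\rangle$ with its $j$-th amplitude multiplied by $\kappa=1/(1+\Delta)$. Put $Z=\langle\chi|\chi\rangle=1-(1-\kappa^2)r$ and $M^x_1=|\chi\rangle\langle\chi|/Z$. Since $\langle\phi_i|\chi\rangle=1-(1-\kappa)r$,

$$p(0,f_i|x)=\frac{(1-\kappa)^2r(1-r)}{(d+1)Z},\qquad p(1,s_j|x)=\frac{\kappa^2r^2}{Z}.$$

Summing over the $d(d+1)$ pairs gives

$$\limsup_{d\to\infty}\eta\le(1-\kappa)^2\Delta+\kappa^2\Delta^2=\frac{\Delta^2}{1+\Delta}.$$

It remains to check that the data are classical. For $l\ne j$ we have $p(1,s_l|x)=r^2/Z$. Apply Lemma 1 with $\mu$ uniform, $t_{kx}=|\langle\phi_k|\chi\rangle|^2/Z$ and $\gamma_l=r^2/Z$. Then $\sigma_x\le\gamma=O(1/d)$ and $\gamma-\sigma_x=(1-\kappa^2)r^2/Z$.

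For $k\ne i$, we have $\langle\phi_k|\phi_i\rangle=1-\Delta-r$, so $t_{kx}\to(1-\Delta)^2\in(0,1)$ uniformly. For $k=i$, we have $1-t_{ix}=(1-\kappa)^2r(1-r)/Z$, which tends to zero and exceeds $\gamma-\sigma_x$ for large $d$. The lemma therefore applies for all large $d$. ∎

### B. Proof of Result 2

*Proof.* **Part 1.** We first prove Eq. (8). Write $P_i=N^0_{f_i}$ and $Q_j=N^1_{s_j}$, and let $P=\sum_iP_i$ and $Q=\sum_jQ_j$. For a pair $(i,j)$, put $m=M_0^{x(i,j)}\psi$ and $\bar m=\psi-m$. Equation (7) gives $u_{ij}=\|P_im\|^2+\|Q_j\bar m\|^2$. Inserting $M_0^{x(i,j)}+M_1^{x(i,j)}=\mathbb 1$, it also gives

$$\langle P_i\psi,Q_j\psi\rangle=\langle P_im,P_iQ_j\psi\rangle+\langle Q_jP_i\psi,Q_j\bar m\rangle.$$

By Eq. (10), $\sum_{i,j}(\|P_iQ_j\psi\|^2+\|Q_jP_i\psi\|^2)\le1+\Delta$. The Cauchy–Schwarz inequality then gives $|\langle P\psi,Q\psi\rangle|^2\le\eta(1+\Delta)$.

The operator $C=P+Q-\mathbb 1$ has expectation $\Delta$ and satisfies $PQ+QP=C^2+C$. Hence $2\operatorname{Re}\langle P\psi,Q\psi\rangle\ge\Delta^2+\Delta$, and Eq. (8) follows.

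**Part 2.** To show optimality, we first reduce the problem to finding vectors. We work over the reals. Bob has projective measurements $\{P_k\}_{k=0}^d$ for $a=0$ and $\{Q_l\}_{l=0}^d$ for $a=1$. For $k,l\ge1$, the projector $P_k$ gives $f_k$ and $Q_l$ gives $s_l$. The projector $P_0$ gives the success $s_1$, and $Q_0$ gives the failure $f_1$. The instrument takes the values $x=(i,j)$ with $1\le i,j\le d$.

It suffices to find, for each $x$, a decomposition $\psi=m+\bar m$ for which the functional $E(O)=\langle m,O\bar m\rangle$ satisfies

$$E(P_kQ_l)=E(Q_lP_k)=0\qquad(0\le k,l\le d).\tag{13}$$

Indeed, Eq. (13) also gives $E(P_k)=E(Q_l)=0$. The span of the vectors $P_km$ and $Q_lm$ is then orthogonal to all $P_k\bar m$ and $Q_l\bar m$. Let $M^x_0$ project onto this span and put $M^x_1=\mathbb 1-M^x_0$. Then $M^x_0P_k\psi=P_km$, $M^x_0Q_l\psi=Q_lm$ and $M^x_0\psi=m$, so Eq. (7) holds. If $\psi$ is normalized only at the end, we obtain

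$$u_{ij}\le\frac{\|P_im\|^2+\|Q_j\bar m\|^2}{\|\psi\|^2}.$$

We call the numerator the *cost*.

The model will be a direct sum of blocks, and both $E$ and the cost are additive over blocks. In each block, $\psi$ and Bob's measurements are independent of $x$. Fix $0<\Delta<\theta<1$ and $\delta>0$, and let $d$ be a large power of two. The constants in $O(\cdot)$ depend only on $\Delta,\theta,\delta$. Put $w_0=1$ and $w_k=1/d$ for $k\ge1$. We first build a block in which

$$E(P_kQ_l),\ E(Q_lP_k)=O(w_kw_l/d)\qquad(0\le k,l\le d),\tag{14}$$

and then cancel these errors exactly.

**Part 3.** Here we construct the main block. Let $\mathcal M$ be the space of real $d\times d$ matrices with inner product $\langle Y,Y'\rangle=\tau(Y^TY')$, where $\tau=\operatorname{tr}/d$. Let $R_k$ and $T_l$, for $1\le k,l\le d$, be the rank-one projectors of the computational and Hadamard bases. They satisfy $\tau(R_k)=\tau(T_l)=1/d$, $\tau(R_kT_l)=d^{-2}$ and $T_lR_kT_l=T_l/d$.

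Choose unit vectors in $\mathbb R^2$ with $\langle v_0,v_1\rangle=\Delta$ and $\langle v_0',v_1'\rangle=\Delta/\theta$. Define isometries $J_a:\mathcal M\to\mathbb R^2\otimes\mathcal M$ by

$$J_aY=v_a\otimes\tau(Y)\mathbb 1+v_a'\otimes\big(Y-\tau(Y)\mathbb 1\big).$$

They satisfy

$$\langle J_0Y,J_1Y'\rangle=\frac\Delta\theta\Big[\langle Y,Y'\rangle-(1-\theta)\tau(Y)\tau(Y')\Big].\tag{15}$$

For $k,l\ge1$, put $P_k=J_0R_kJ_0^\dagger$ and $Q_l=J_1T_lJ_1^\dagger$, where $R_k$ and $T_l$ act by left multiplication. Let $P_0$ and $Q_0$ complete the two measurements. With $\nu=(1+\Delta)/2$, take the unit vector

$$\psi=\frac{J_0\mathbb 1+J_1\mathbb 1}{2\sqrt\nu}.$$

It satisfies $J_a^\dagger\psi=\sqrt\nu\,\mathbb 1$, so the effect in this block is $2\nu-1=\Delta$.

Both $\{v_0,v_1\}$ and $\{v_0',v_1'\}$ are bases of $\mathbb R^2$. The map $m\mapsto(J_0^\dagger m,J_1^\dagger m)$ is therefore invertible, with inverse bounded independently of $d$. For $x=(i,j)$, define $m$ by $J_a^\dagger m=\sqrt\nu\,Y_a$, where

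$$Y_0=\theta T_j-\tfrac\theta2R_iT_j,\qquad Y_1=T_j-\tfrac\theta2T_jR_i.$$

Put $\theta_i=\theta/2$ and $\theta_k=\theta$ for $k\ne i$. Then

$$R_kY_0=\theta_kR_kT_j,\qquad T_lY_1=\delta_{lj}Y_1,\qquad T_j(\mathbb 1-Y_1)=\tfrac\theta2T_jR_i.$$

The cost is therefore $\nu\theta^2/(2d^2)$.

We now check Eq. (14). For $k,l\ge1$,

$$\langle R_kY_0,T_l(\mathbb 1-Y_1)\rangle=\delta_{lj}\frac{\theta\theta_k}{2d^3},\qquad\tau(R_kY_0)\,\tau\big(T_l(\mathbb 1-Y_1)\big)=O(d^{-3}).$$

By Eq. (15), $E(P_kQ_l)=O(d^{-3})$. For $l\ne j$ we have $Q_lm=0$, so $E(Q_lP_k)=0$. For $l=j$,

$$\langle R_k(\mathbb 1-Y_0),Y_1\rangle=\frac{1-\theta_k-\frac\theta2\delta_{ki}}{d^2}+\frac{\theta\theta_k}{2d^3}=\frac{1-\theta}{d^2}+O(d^{-3}),$$

while $\tau(R_k(\mathbb 1-Y_0))\,\tau(Y_1)=d^{-2}+O(d^{-3})$. The leading terms cancel in Eq. (15), so $E(Q_jP_k)=O(d^{-3})$. Finally,

$$E(P_k)=\frac{\nu\theta_k(1-\theta_k)}{d^2},\qquad E(Q_l)=\delta_{lj}\frac{\nu\theta(2-\theta)}{4d^2},\qquad E(\mathbb 1)=\frac{\tau(Y_0)+\tau(Y_1)}2-\|m\|^2=O(1/d).$$

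The cases $k=0$ and $l=0$ of Eq. (14) now follow from $P_0=\mathbb 1-\sum_{k\ge1}P_k$ and $Q_0=\mathbb 1-\sum_{l\ge1}Q_l$.

**Part 4.** We cancel the errors in two steps. First, for every $k,l\ge1$, add a block $\mathbb R^2$ with

$$P_k=|0\rangle\langle0|,\quad P_0=|1\rangle\langle1|,\quad Q_l=|+\rangle\langle+|,\quad Q_0=|-\rangle\langle-|,$$

and all other projectors zero. The components of $\psi$ and $m$ in this block are $\frac{\sqrt\delta}{d}|0\rangle$ and $\delta_{lj}\frac{\sqrt\delta}d|0\rangle+z_{kl}|1\rangle$.

This block contributes $-z_{kl}\sqrt\delta/(2d)$ to $E([P_k,Q_l])$, and nothing to any other commutator with both indices positive. We can thus choose $z_{kl}=O(d^{-2})$ so that the total $E([P_k,Q_l])$ vanishes for all $k,l\ge1$. By completeness, it then vanishes for all $k,l\ge0$.

In each new block, one of $m,\bar m$ has norm $O(d^{-2})$ and the other has norm $O(d^{-1})$. The block changes only the entries $(k,l),(k,0),(0,l),(0,0)$ of Eq. (14), each by $O(d^{-3})$. So Eq. (14) still holds for the total $E$. These blocks add $\delta/d^2+O(d^{-3})$ to the cost.

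Second, let $E_{kl}$ be the common value of $E(P_kQ_l)$ and $E(Q_lP_k)$ at this stage. For every $k,l\ge0$, add a one-dimensional block with $P_k=Q_l=1$. The components of $\psi$ and $m$ in it are $\sqrt{\delta w_kw_l}$ and $t_{kl}\sqrt{\delta w_kw_l}$, where

$$t_{kl}(1-t_{kl})=-\frac{E_{kl}}{\delta w_kw_l}=O(1/d).$$

For large $d$, this equation has real roots $O(1/d)$ and $1+O(1/d)$. Take the second root if $l=j$ and the first otherwise. Equation (13) now holds exactly. These blocks also add $\delta/d^2+O(d^{-3})$ to the cost.

Altogether $\|\psi\|^2=1+5\delta$. The normalized model is almost quantum and has

$$\mathrm{ACE}_{A\to B}=\frac{\Delta+\delta/2}{1+5\delta},\qquad\eta\le\frac{\theta^2(1+\Delta)}4+2\delta+O(1/d).$$

Let $d\to\infty$, and then $\delta\to0$ and $\theta\to\Delta$. By Part 1, these models approach the curve in Eq. (8). That curve lies strictly below the one in Eq. (5), because $(1+\Delta)^2<4$. ∎

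### C. Proof of Result 3

We first give a criterion that involves only one copy of the box. For a classical channel $W(\xi|\beta)$, define

$$\mathbb P_0(\xi,\alpha,\beta)=W(\xi|\beta)\,p_{\rm box}(\alpha,\beta|\xi,0),\qquad\mathbb P_1(\xi,\alpha,\beta)=\pi(\xi)\,p_{\rm box}(\alpha,\beta|\xi,1).$$

Here $\mathbb P_0$ is normalized because the box is non-signaling, and $\pi$ is its marginal on $\xi$. Let $I$ be the mutual information between $\xi$ and $\beta$ under $\mathbb P_0$, in nats.

**Lemma 2.** *The conclusion of Result 3 holds if, for some $W$ and some real functions $h(\xi,\alpha)$ and $g(\beta)$,*

$$\mathbb E_0h+\mathbb E_1g-\ln\mathbb E_1e^{h+g}>I.\tag{16}$$

*Proof.* Choose $\epsilon>0$ such that

$$\Gamma:=\mathbb E_0h+\mathbb E_1g-\ln\mathbb E_1e^{h+g}-2\epsilon>I+2\epsilon.$$

Put $K=\lceil e^{n(I+2\epsilon)}\rceil$ and $q=e^{-n(I+\epsilon)}$. The common cause consists of $n$ boxes and $K$ independent random strings $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(K)}$, each with law $\pi^{\otimes n}$. The instrument takes values in $\{1,\dots,K\}$, and the outcomes are $f_1,\dots,f_K$ and $s$.

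Alice feeds $\boldsymbol\xi^{(x)}$ into her boxes. She sets $a=1$ exactly when $\sum_th(\xi_t,\alpha_t)\ge n(\mathbb E_0h-\epsilon)$. Bob feeds $y=a$ into all his boxes.

If $a=1$, Bob outputs $s$ when $\sum_tg(\beta_t)\ge n(\mathbb E_1g-\epsilon)$, and $f_1$ otherwise. If $a=0$, he performs rejection sampling, as in channel simulation [25]. For a string $\boldsymbol\xi$, let $L=\prod_tW(\xi_t|\beta_t)/\pi(\xi_t)$. Bob accepts each string independently with probability $qL$ if $qL\le1$, and rejects it otherwise. He outputs $f_i$ if string $i$ is the first one accepted, and $f_1$ if none is accepted.

There is no success without treatment, so $\Delta=p(s|do(1))$. This tends to $1$ by the law of large numbers. Markov's inequality under $\mathbb P_1^{\otimes n}$ gives

$$p(1,s|x)\le e^{-n(\mathbb E_0h+\mathbb E_1g-2\epsilon)}\big(\mathbb E_1e^{h+g}\big)^n=e^{-n\Gamma}.\tag{17}$$

Next, consider the underlying Bell behaviour at $x=i$ and $y=0$. For fixed outputs of Bob, a fresh random string is accepted with probability at most $q$. The strings before $i$ are independent of string $i$ and of all the box outputs. So they are all rejected with conditional probability at least $(1-q)^{i-1}$. The acceptance factor $L$ of string $i$ turns its law $\pi^{\otimes n}$ into $W^{\otimes n}$. Therefore

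$$p_{\rm Bell}(1,f_i|i,0)\ge q(1-q)^{i-1}\ \mathbb P_0^{\otimes n}\Big[\ln L\le n(I+\epsilon),\ \textstyle\sum_th(\xi_t,\alpha_t)\ge n(\mathbb E_0h-\epsilon)\Big].$$

The last probability tends to $1$, and $(1-q)^K\to0$. Hence $\sum_ip_{\rm Bell}(1,f_i|i,0)\to1$. By Eq. (6), $\sum_{i,a}p_{\rm Bell}(a,f_i|i,0)=\sum_ip(f_i|do(0))=1$. It follows that

$$\sum_ip(0,f_i|i)\to0.\tag{18}$$

Finally, we add a little noise to make the data classical. Put $\gamma=ne^{-n\Gamma}$. Bob replaces a success by $f_1$ with probability $1/n$. Alice overrides her decision by $a=0$ with probability $\gamma$, and by $a=1$ with probability $\gamma$. We still have $\Delta\to1$, and the sum in Eq. (18) grows by at most $\gamma$. By Eq. (17),

$$p(1,s|x)\le e^{-n\Gamma}+\gamma(1-1/n)=\gamma.$$

Using $x=i$ for the pair $(f_i,s)$, we get $\eta\le o(1)+(K+1)\gamma\to0$.

Now apply Lemma 1 with $\mu_k=p(f_k|do(0))$. The number $t_{kx}$ is the conditional probability of $a=1$, given $f_k$, in the Bell behaviour at $(x,0)$. Alice's noise ensures $\gamma\le t_{kx}\le1-\gamma$, and we have just seen that $\sigma_x\le\gamma$. The data are thus classical for all large $n$. ∎

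*Proof of Result 3.* **Part 1.** In case (i), we expand Eq. (16) around a channel that carries no information. A similar limit has been used for information causality [10,26].

Let $\hat\alpha_\xi$ and $\hat\beta_y$ be the outputs, shifted and rescaled to mean $0$ and variance $1$. Then $D_{\xi y}=\langle\hat\alpha_\xi\hat\beta_y\rangle$. Take $r_0,r_1>0$ and a sign $\pm$. Put $c_\xi=\pm(-1)^\xi r_\xi$ and $\pi(\xi)\propto1/r_\xi$, so that $\sum_\xi\pi(\xi)c_\xi=0$. For small $z>0$, set

$$W(\xi|\beta)=\pi(\xi)(1+zc_\xi\hat\beta_0),\qquad h=zk_\xi\hat\alpha_\xi,\qquad g=-z\hat\beta_1,$$

where $k_\xi=c_\xi D_{\xi0}+D_{\xi1}$. This $W$ is a channel with output marginal $\pi$, and $\mathbb E_1h=\mathbb E_1g=0$. Up to terms $O(z^3)$,

$$\mathbb E_0h=z^2\sum_\xi\pi(\xi)c_\xi k_\xi D_{\xi0},\qquad I=\frac{z^2}2\sum_\xi\pi(\xi)c_\xi^2,$$

$$\ln\mathbb E_1e^{h+g}=\frac{z^2}2\sum_\xi\pi(\xi)\big(k_\xi^2-2k_\xi D_{\xi1}+1\big).$$

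The left side of Eq. (16) minus its right side is thus

$$\frac{z^2}{2}\sum_\xi\pi(\xi)\big(k_\xi^2-1-c_\xi^2\big)+O(z^3).$$

The coefficient of $z^2$ is a positive multiple of

$$\pm2(D_{00}D_{01}-D_{10}D_{11})-\sum_\xi\Big[(1-D_{\xi0}^2)\,r_\xi+\frac{1-D_{\xi1}^2}{r_\xi}\Big].$$

The supremum of this expression over the sign and over $r_0,r_1$ is twice the amount by which Eq. (9) is violated. It is therefore positive for some choice, and Eq. (16) holds for small $z$.

**Part 2.** In case (ii), relabel the box and exchange its two ends if necessary, so that $p_{\rm box}(-,+|\xi,1)=0$ for both $\xi$. Put

$$v=p_{\rm box}(\beta=+|y=1),\qquad w=\sum_\beta\min_\xi p_{\rm box}(+,\beta|\xi,0).$$

We claim that the box is local if $w\ge v$. Conditionally on Bob's output $\beta_0$ for $y=0$, couple Alice's two outputs $\alpha_0,\alpha_1$ so that the probability of $\alpha_0=\alpha_1=+$ is maximal. This event then has total probability $w$. Set $\beta_1=+$ on a part of it of probability $v$, and $\beta_1=-$ elsewhere. The resulting joint law of $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ reproduces the box, which proves the claim.

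Since the box is nonlocal, $v>w$. Let $W$ choose an input $\xi(\beta)$ attaining the minimum in the definition of $w$. Take $h=z\,\mathbf 1[\alpha=-]$ and $g=z\,\mathbf 1[\beta=+]$. Then $\mathbb E_0h=z(1-w)$ and $\mathbb E_1g=zv$. Moreover, $h+g\le z$ almost surely under $\mathbb P_1$. The left side of Eq. (16) is therefore at least $z(v-w)$, which exceeds $\ln2\ge I$ for large $z$. ∎

*Remark.* Reference [24] reports that the almost-quantum set contains nonlocal points on the faces in case (ii). This would conflict with Results 2 and 3, so we check directly that it does not. Given a realization of such a box as in Eq. (7), put $\zeta=N^1_+\psi$ and $\zeta'=\sum_\beta M_+^{\xi(\beta)}N^0_\beta\psi$. The zeros give $M^\xi_+\zeta=\zeta$ for both $\xi$, so $\langle\zeta,\zeta'\rangle=\|\zeta\|^2=v$. By Eq. (7), the two terms of $\zeta'$ are orthogonal, so $\|\zeta'\|^2=w$. The Cauchy–Schwarz inequality gives $v\le w$, and the box is local.
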